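# Trading Normal Observations for Repeated Failures in Safe Partial Diagnosis

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagnoser is *safe* if every subsystem it reports really contains a fault. Stern and Juba state that, when only the topology of a system is known, quasi-linearly many normal observations suffice for the safe diagnosis of one abnormal observation. We show that this is false: every safe diagnoser can need exponentially many. We then show how repeated failures restore the guarantee.

Consider an acyclic Boolean system with deterministic components and i.i.d. inputs. Suppose that a subsystem of $s$ gates, each with at most $V$ input vectors, fails in $t$ of $T$ monitored observations. For fixed accuracy, confidence and number of outputs, $O\big(T(1+O(V/t))^s\big)$ normal observations suffice to report it safely. This is optimal in the worst case, up to the constants, when $s$ is at least a constant multiple of $\log V+t/V$. For every fan-out-free circuit of $n$ two-input gates and $T=O(t)$, quasi-linearly many normal observations suffice if and only if $t=\Omega(n/\log\log n)$. In a regime of large fan-in we also determine the leading constant of the exponent. These bounds concern data, not running time.

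## 1 Introduction

Consistency-based diagnosis locates faults by finding sets of components that cannot all be healthy [1]. It needs a description of what each healthy component does, and such a description is often missing. The wiring of the system and records of its normal operation are much easier to come by.

Stern and Juba [2] proposed to diagnose from these two sources alone. Their method divides the system into minimal observed subsystems and stores the input-output pairs seen for each. It reports a subsystem that later contradicts a stored pair, so it never accuses a healthy one. Their main theorem states that the number of normal observations needed is logarithmic in the number of input vectors of a subsystem, and hence quasi-linear in the number of components.

**Our first contribution** is a counterexample to this theorem. The obstacle is safety itself: with one abnormal observation, no safe diagnoser achieves the stated bound. We give the corrected bound, which can be exponential in the size of a subsystem.

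**Our second contribution** is a safe rule that overcomes this obstacle when a subsystem fails more than once. The rule uses the wiring inside the subsystem to reason about all failures together. Theorem 1 bounds the number of normal observations it needs, for every number $t$ of failures, every acyclic finite-valued system with deterministic components and i.i.d. inputs, and arbitrary faults. For components of bounded size, the exponent is divided by $t$. If failures make up a constant fraction of the monitored observations, the bound is linear in the size of the subsystem once $t$ is.

**Our third contribution** is a set of matching lower bounds for all safe diagnosers. Theorem 2 applies to every subsystem that reads only system inputs and has enough of them, whatever its wiring. It determines the sample complexity up to constants in the base (Corollary 2) and gives the threshold $t=\Omega(n/\log\log n)$ for fan-out-free circuits (Corollary 3). Theorem 3 shows that the leading constant in the exponent of Theorem 1 is optimal in a regime of large fan-in.

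## 2 Background: Safe Diagnosis

A system is an acyclic network of components. Every variable has a finite domain containing $0$ and $1$. The wiring and the domains, which we call the *topology*, are known. Component $c$ has $V_c$ possible input vectors and $q_c$ possible output vectors. An *assignment* $f$ gives each component a table with $V_c$ rows, mapping its inputs to its outputs. The normal behavior is an unknown assignment $f^*$, and a faulty component may deviate from its table in any way. In a *Boolean* system, every variable is a bit and every component is a gate with one output.

An observation records the system inputs and the $p$ system outputs, which include any probes. Each system output $o$ has a *minimal observed subsystem* $S$ [2], called a subsystem below. To construct it, start from the component that produces $o$, called the *root*, and repeatedly add the producer of any unobserved input of a component already included. The inputs of $S$ are the observed variables that its components read, and $V_S$ is the number of their joint values.

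We write $f_S(u)$ for the value of $o$ that $f$ computes from the input vector $u$ of $S$. We write $u_S(x)$ for the input vector that $S$ receives on system input $x$ when all components are healthy.

A diagnoser receives $m$ normal observations and a *window* of $T$ further observations, during which faults may occur. All $m+T$ system inputs are drawn independently from one unknown distribution $D$.

**Definition 1** (Failure). *A subsystem $S$* fails *in an observation with system input $x$ if it receives $u_S(x)$ and its output differs from $f^*_S(u_S(x))$.*

An observation is *abnormal* if some system output differs from its normal value. In such an observation, the subsystem of the topologically first wrong output fails.

**Definition 2** (Safe and Effective). *A diagnoser is* safe *if, for every $f^*$ and all faults, every subsystem it reports contains a component that deviated from $f^*$ in the window. Let $1\le t\le T$ and $\epsilon,\delta\in(0,1)$. The diagnoser is* effective *with $m$ observations if, for every $f^*$ and $D$, the following holds with probability at least $1-\delta$ over the normal observations: whatever the faults, with probability at least $1-\epsilon$ over the window, it reports every subsystem that fails at least $t$ times.*

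The faults may depend on the normal observations and on all inputs in the window. For a given topology, $m^*$ denotes the least $m$ with which some safe diagnoser is effective. The setting of [2] is $t=T=1$.

## 3 Diagnosis from One Abnormal Observation

Theorem 2 of [2] states that

$$m\ \ge\ \frac1\epsilon\ln\frac{p\cdot\max_S V_S}{\delta}\tag{1}$$

normal observations suffice, with probability $1-\delta$, to identify a surely faulty subsystem with probability $1-\epsilon$. Theorem 1 of [2] is the case in which every component is probed.

**Proposition 1.** *There is a single-output system of $n$ two-input Boolean gates, and a stuck-at fault that makes every observation abnormal, with the following property. Under uniform inputs, a safe diagnoser given any $m$ normal observations and one abnormal observation reports a subsystem with probability at most $m/2^{n+1}$. For a single gate of fan-in $r$, the same holds with the bound $m/2^r$.*

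*Proof.* Take a chain of $n$ gates with $n+1$ inputs. Let its normal output be $0$, and let the last gate be stuck at $1$. Suppose the abnormal input $x$ is not among the normal inputs. Some assignment $f$ makes the chain compute the conjunction that is true only at $x$. A healthy system with behavior $f$ produces exactly the observed data, so a safe diagnoser reports nothing. The argument for a single gate is identical. □

For $n=29$ and $\epsilon=\delta=0.1$, (1) asks for $231$ observations, but the success probability is then below $10^{-6}$. For one fully probed gate of fan-in $10$, it asks for $93$, and the success probability is below $0.1$. The argument in [2] shows that *each* unseen input has probability less than $\epsilon$, whereas the conclusion needs this for their *total* probability.

A diagnoser that is told which observations are abnormal could blame the only subsystem by elimination, but this does not rescue (1). Add a healthy second copy $S'$ of the subsystem $S$, reading the same inputs. The same data, with the same abnormal observations, arise when both copies have normal behavior $f$, $S$ is healthy, and $S'$ is stuck at $0$. Hence neither copy can be reported. This device also applies to the single-output lower bounds of Section 5.

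To treat other topologies we use *tree assignments*. Every component of $S$ except the root was added because of one unobserved wire, and these wires form a tree directed toward the root. Attach each input of $S$ to one component that reads it. In a tree assignment, each component of $S$ sends along its tree wire (for the root, along $o$) a bit that depends on its children's bits and its attached inputs. All other component outputs in the system are constantly $0$. In particular, $S$ can compute any conjunction or disjunction of tests on its individual inputs.

**Proposition 2** (Corrected Bound). *Let $t=T=1$. Then*

$$m^*\le\Big\lceil\frac1\epsilon\Big(\ln 2\sum_S V_S+\ln\frac1\delta\Big)\Big\rceil .$$

*If all inputs of $S$ are system inputs, $\epsilon\le1/4$ and $\delta<1/2$, then $m^*>(V_S-1)/(16\epsilon)$.*

*Proof.* Call a set of pairs $(S,u)$ heavy if a normal observation exhibits one of them with probability above $\epsilon$. By a union bound, the set of unseen pairs is heavy with probability at most $2^{\sum_S V_S}e^{-\epsilon m}$. If it is not heavy, then with probability at least $1-\epsilon$ every failing subsystem contradicts a stored input-output pair.

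For the lower bound, let all normal outputs be $0$ and let $o$ be stuck at $1$. Give one input vector of $S$ probability $1-4\epsilon$, and spread the rest evenly over the other $V_S-1$. If $m\le (V_S-1)/(16\epsilon)$, Markov's inequality shows that, with probability at least $1/2$, fewer than half of these other vectors are seen. The unseen vectors then have probability above $2\epsilon$. The indicator of each is computed by a tree assignment, so nothing can be reported on any of them. □

Proposition 2 is an instance of the known rate for learning without errors (Section 6). It shows that, in general, a quasi-linear guarantee requires more than one failure.

## 4 Using Topology and Repeated Failures

A small circuit can treat one new input as an exception, but it cannot do so for many unrelated inputs at once. The following rule exploits this.

**Definition 3** (Refuted Subsystem). *A subsystem $S$ is* refuted *if there is no assignment $f$ for which $f_S$ agrees with all input-output pairs of $S$ in the normal observations and the window together.*

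**Proposition 3.** *Reporting the refuted subsystems is safe.*

*Proof.* If no component of $S$ deviates from $f^*$, then $f^*_S$ agrees with every input-output pair of $S$, even where upstream faults have changed its inputs. □

A subsystem that contradicts a stored pair is refuted, so this rule reports everything that the method of [2] reports.

### 4.1 Partial Tables

To analyze the rule, we count the ways in which $t$ failures can be explained away. Let

$$M_S=\min\Big\{V_S^{\,t},\ \ \prod_{c\in S}q_c^{V_c},\ \ \prod_{c\in S}\Big(1+\frac{e\,q_cV_c}{t}\Big)^{t}\Big\},\qquad M=\sum_S M_S .$$

**Lemma 1.** *For every $f^*$ and $S$ there is a family $\mathcal A_S$ of at most $M_S$ sets of system inputs with the following property. Whenever $S$ fails in $t$ observations and is not refuted, some $A\in\mathcal A_S$ contains the inputs of these $t$ observations and the input of no normal observation.*

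*Proof.* Fix integers $t_c$ with $\min\{t,V_c\}\le t_c\le V_c$. A *partial assignment* $\pi$ fills exactly $t_c$ rows of the table of each $c\in S$. The value $\pi_S(u)$ is defined if evaluating $S$ on $u$ consults only filled rows. Consider the family of sets

$$A_\pi=\{x:\ \pi_S(u_S(x))\text{ is defined and differs from }f^*_S(u_S(x))\}.$$

Suppose that $S$ fails on $x_1,\dots,x_t$ and that $f_S$ agrees with all the data. Evaluating $f_S$ on these $t$ observations consults at most $t_c$ rows of each table. Let $\pi$ consist of these rows of $f$, padded with further rows of $f$. Then $x_1,\dots,x_t\in A_\pi$. On a normal observation, $\pi_S$ is either undefined or equal to $f_S$, which agrees with $f_S^*$ there. So no normal input lies in $A_\pi$.

There are $\prod_c\binom{V_c}{t_c}q_c^{t_c}$ partial assignments. Taking $t_c=V_c$ gives the second term of $M_S$. Taking $t_c=\min\{t,V_c\}$ gives the third. Indeed, if $t\le V_c$, the factor for $c$ is at most $(eq_cV_c/t)^t$. If $t>V_c$, it is $q_c^{V_c}\le(1+q_cV_c/t)^t$, by Bernoulli's inequality.

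For the first term, use instead the sets $u_S^{-1}(\{u_1,\dots,u_t\})$. For the failures above, take $u_i=u_S(x_i)$. Since $f_S(u_i)\ne f_S^*(u_i)$, no $u_i$ occurs in a normal observation. □

### 4.2 Statistical Analysis

**Theorem 1.** *For every topology, all $1\le t\le T$, all $\epsilon,\delta\in(0,1)$ and every integer $j\ge1$, reporting the refuted subsystems is safe, and it is effective with*

$$m\ \ge\ jT\left[\Big(\frac{M}{\epsilon\,\delta^{1/j}}\Big)^{1/t}-1\right]$$

*normal observations.*

*Proof.* Let $\mathcal A=\bigcup_S\mathcal A_S$, so that $|\mathcal A|\le M$. Call a window *bad* if some $A\in\mathcal A$ contains no normal input and contains the inputs at $t$ or more positions of the window. This event does not depend on the faults. By Lemma 1, if the window is not bad, every subsystem that fails $t$ times is refuted. Let $F$ be the probability of a bad window, conditional on the normal observations. It suffices to prove that $\Pr[F>\epsilon]\le\delta$.

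Draw $j$ independent windows. The probability that all are bad is $\mathbb E[F^j]$. If all are bad, there are $A_1,\dots,A_j\in\mathcal A$ whose union contains no normal input and at least $jt$ of the $jT$ window inputs.

Fix $A_1,\dots,A_j$, and condition on the number $k$ of the $m+jT$ draws that fall in their union. The positions of these draws form a uniformly random $k$-subset. All of them are window positions with probability

$$\binom{jT}{k}\Big/\binom{m+jT}{k}\le\Big(\frac{jT}{m+jT}\Big)^k .$$

The event in question requires $k\ge jt$. A union bound over the at most $M^j$ tuples, followed by Markov's inequality, gives

$$\Pr[F>\epsilon]\le\epsilon^{-j}\,\mathbb E[F^j]\le\Big(\frac M\epsilon\Big)^j\Big(1+\frac m{jT}\Big)^{-jt}\le\delta .\qquad\square$$

**Corollary 1.** *Suppose every subsystem has at most $s$ components, each with $V_c\le V$ and $q_c\le q$. Let $L=sV\ln q+\ln(p/(\epsilon\delta))$. It suffices that $m$ is at least any one of*

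$$T\Big[\Big(\frac p{\epsilon\delta}\Big)^{1/t}\Big(1+\frac{eqV}t\Big)^s-1\Big],\tag{2}$$

$$eT\Big(1+\frac{\ln(1/\delta)}t\Big)\Big(\frac p\epsilon\Big)^{1/t}\Big(1+\frac{eqV}t\Big)^s,\tag{3}$$

$$T\big(e^{L/t}-1\big).\tag{4}$$

*In particular, $m\ge 2LT/t$ suffices when $t\ge L$.*

*Proof.* For (2) and (3), use the third term of $M_S$ with $j=1$ and $j=\lceil\ln(1/\delta)/t\rceil$, respectively. For (4), use the second term with $j=1$. Finally, $e^y-1\le2y$ on $[0,1]$. □

Thus, for bounded $V$, $q$ and $T/t$, a number of normal observations of order $s+\log(p/(\epsilon\delta))$ suffices once $t\ge L$. This is linear in $s$, as (1) was meant to be, and logarithmic rather than linear in $1/\epsilon$.

The diagnoser need not know $t$, nor which observations are abnormal. If at most $k$ subsystems contain faulty components, then any $k(t-1)+1$ abnormal observations include $t$ failures of one subsystem.

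**Example.** Return to the chain of $29$ gates with $\epsilon=\delta=0.1$, for which $L=116\ln2+\ln100\approx85.01$. With one abnormal observation, Proposition 1 shows that more than $9\cdot10^8$ normal observations are necessary. By (4), $1{,}383$ suffice when $t=T=20$, and $224$ suffice when $t=T=50$.

## 5 Lower Bounds

Throughout this section, all inputs of $S$ are system inputs, and $a=\lfloor t+2\sqrt t\rfloor\le 3t$.

### 5.1 Hidden Faults

We say that a fault is *hidden* if $S$ fails at least $t$ times, and yet a healthy system with some other assignment produces all $m+T$ observations. In that case a safe diagnoser reports nothing.

**Definition 4** (Separation). *A subsystem $S$ with output $o$* separates $(a,b)$ *if there is a distribution $Q$ on system inputs with the following property. Draw $a$* positive *and $b$* negative *inputs independently from $Q$. With probability at least $7/8$, some assignment makes $o$ equal to $1$ on all positives and $0$ on all negatives, and makes all other system outputs constantly $0$.*

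**Lemma 2.** *Suppose that $S$ separates $(a,b)$ with $b\ge1$, that $\epsilon\le1/8$, and that*

$$m\le \frac{b}{64t}\,T\epsilon^{-1/t}.$$

*Then there are $f^*$, $D$ and a fault, in which one component permanently follows a fixed wrong table, with the following property. With probability at least $1/2$ over the normal observations, the fault is hidden with probability greater than $\epsilon$.*

*Proof.* By averaging, we can fix the first negative to a value $z$ for which separation still has probability at least $7/8$. Take the tree assignment that outputs $1$ exactly when the inputs of $S$ differ from their values in $z$. Let this be the faulty behavior, and obtain $f^*$ from it by making the root output $0$.

Let $\beta=(8\epsilon)^{1/t}\le1$ and $\alpha=\beta t/T$. A draw from $D$ is *active* with probability $\alpha$, in which case it comes from $Q$. Otherwise it equals $z$.

Let $K$ be the number of active draws in the window. We claim that

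$$\Pr[t\le K\le a]\ge\beta^t/4=2\epsilon.\tag{5}$$

To see this, mark each position with probability $t/T$, and then make each marked position active with probability $\beta$. The number of marks is binomial with integer mean $t$, so $t$ is a median [3]. By Chebyshev's inequality, it exceeds $t+2\sqrt t$ with probability at most $1/4$. It therefore lies in $[t,a]$ with probability at least $1/4$. Given this, the first $t$ marks are all active with probability $\beta^t$, which proves (5).

Fill the active positions of the window, in order, from an independent sequence $y_1,y_2,\dots$ of draws from $Q$. Conditional on the normal inputs, let $X$ be the probability that some assignment separates $y_1,\dots,y_a$ from $z$ and all normal inputs, in the sense of Definition 4.

The expected number of active normal draws is $\alpha m\le b/8$. So there are at most $b-1$ of them with probability at least $7/8$. Hence $\mathbb E[X]\ge3/4$, and Markov's inequality for $1-X$ gives $\Pr[X>1/2]\ge1/2$.

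Fix normal inputs with $X>1/2$. By (5) and independence, with probability greater than $\epsilon$ we have $t\le K\le a$ and a separating assignment $f$ exists. On this event each active window input differs from $z$ on the inputs of $S$, because $f$ distinguishes them. So $S$ fails at exactly the $K$ active positions, and a healthy system with behavior $f$ produces the same data. □

We construct separating assignments in two stages, as is done for membership data structures [4; 5; 6]. The first stage rejects most negatives, and the second removes the survivors by solving a linear system. For the second stage we need a version of the rank estimate behind retrieval structures [7]. Write $[U]=\{0,\dots,U-1\}$. A *table parity* on $[U]^g$ is a function $\phi_1(x_1)\oplus\dots\oplus\phi_g(x_g)$ with $\phi_i:[U]\to\{0,1\}$.

**Lemma 3.** *Draw at most $N$ points independently and uniformly from $[U]^g$, where $U\ge2$. With probability at least*

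$$1-U\Big(\frac{N+g}{gU}\Big)^{g+1},$$

*every labeling of the draws by bits is realized by a table parity.*

*Proof.* Identify $[U]$ with the affinely independent points $0,e_1,\dots,e_{U-1}$ of $\mathbb F_2^{U-1}$. A draw becomes a vector with $g$ independent blocks, and every linear functional is a table parity. It suffices to show that the vectors are linearly independent.

Let $W$ be the span of the first $k$ vectors. Let $W_i$ consist of the vectors of $W$ that vanish on blocks $1,\dots,i-1$, and let $d_i=\dim W_i-\dim W_{i+1}$. Then $\sum_i d_i\le k$.

Expose the next vector block by block. Given its first $i-1$ blocks, the values of block $i$ that are compatible with membership in $W$ form either the empty set or an affine space of dimension $d_i$. Such a space contains at most $d_i+1$ of our $U$ points. By the inequality of arithmetic and geometric means, the next vector lies in $W$ with probability at most

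$$\prod_{i=1}^g\frac{d_i+1}U\le\Big(\frac{k+g}{gU}\Big)^g .$$

The sum over $0\le k<N$ is at most $\int_0^{N+g}(y/(gU))^g\,dy\le U\big((N+g)/(gU)\big)^{g+1}$. □

### 5.2 Arbitrary Topologies

A *block* of $S$ is a set of inputs of $S$ that are all read by one of its components. Other components may read them too.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $S$ be a subsystem whose inputs are system inputs and include $\ell$ disjoint blocks, each with at least $U\ge2$ joint values. Suppose that $\ell\ge C(\ln U+t/U)$, $T\ge t$ and $\epsilon\le1/8$. Then the conclusion of Lemma 2 holds whenever*

$$m\le T\epsilon^{-1/t}\Big(1+\frac U{72t}\Big)^\ell .$$

*In particular, $m^*$ exceeds this quantity for every $\delta<1/2$.*

*Proof.* Let $\lambda=U/(24t)$ and $b=\lceil64t(1+\lambda/3)^\ell\rceil\le65t(1+\lambda/3)^\ell$. By Lemma 2, it suffices to show that $S$ separates $(a,b)$.

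Attach each block to a component that reads all of it, and identify $U$ of its values with $[U]$. Under $Q$, the blocks are independent and all other system inputs are $0$. Each block will be either a *filter block* or a *parity block*.

*Filter blocks.* Let $\rho=\min\{1,2\lambda\}$. A filter block equals $0$ with probability $1-\rho$ and is otherwise uniform on the $U-1$ nonzero values. An input *passes* the block if its value there is $0$ or is shared with some positive. All positives pass. Since $(U-1)/a\ge4\lambda$, a given negative passes with probability at most

$$1-\rho+\rho\cdot\frac{a\rho}{U-1}\ \le\ 1-\rho+\frac{\rho^2}{4\lambda}\ \le\ \frac1{1+\lambda}.$$

For the last step, the middle expression equals $1-\lambda$ if $\lambda\le1/2$, and $1/(4\lambda)$ otherwise. These events are independent across blocks. Call a negative a *survivor* if it passes all filter blocks.

*Case 1: $\lambda\ge1$.* Make every block a filter block. The expected number of survivors is at most

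$$65t\Big(\frac{1+\lambda/3}{1+\lambda}\Big)^\ell\le65U(2/3)^\ell\le\frac18$$

for large enough $C$, since $\ell\ge C\ln U$. If there are no survivors, the conjunction of the tests is a separating tree assignment.

*Case 2: $\lambda<1$.* Let $N=1043t$ and $g=\lceil4N/U+4\ln(16U)\rceil$. For large enough $C$ we have $4g\le\ell$.

Choose a component $v$ whose subtree carries at least $g$ blocks, while each of its child subtrees carries fewer. Select child subtrees of $v$ and blocks attached to $v$, one at a time, until they contain $g'\ge g$ blocks in total. Then $g'<2g\le\ell/2$. These $g'$ blocks are the parity blocks, and each is uniform on $[U]$. The others are filter blocks.

A tree assignment can compute the conjunction of all filter tests with any table parity of the parity blocks. Components in the selected subtrees forward parities. The component $v$ takes the parity of the selected pieces and conjoins it with its other pieces. All remaining components forward conjunctions.

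Since $(1+\lambda/3)^2\le1+\lambda$, the expected number of survivors is at most $b(1+\lambda)^{-\ell/2}\le65t$. So with probability at least $15/16$ there are at most $1040t$ survivors, and hence at most $N$ positives and survivors together.

Condition on values of the filter blocks for which this holds. The parity blocks are still independent and uniform, and $(N+g')/(g'U)\le1/4+1/2$. By Lemma 3, some table parity equals $1$ on the positives and $0$ on the survivors, except with probability at most $U(3/4)^{g}\le Ue^{-g/4}\le1/16$. Thus separation has probability at least $7/8$. □

Theorems 1 and 2 now determine the worst case.

**Corollary 2.** *Let $r\ge2$ and $V=2^r$. Let $\bar m$ be the largest value of $m^*$ over Boolean systems with $p$ outputs in which every subsystem has at most $s$ gates, each of fan-in at most $r$. If $s\ge2C(\ln V+t/V)$, $T\ge t$, $\epsilon\le1/32$ and $2^{-s}\le\delta<1/2$, then*

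$$\frac T4\Big(\frac p\epsilon\Big)^{1/t}\Big(1+\frac V{144t}\Big)^s\ <\ \bar m\ \le\ T\Big(\frac p\epsilon\Big)^{1/t}\Big(1+\frac{12V}t\Big)^s .$$

*Proof.* The upper bound follows from (2), because $\delta^{-1/t}\le(1+1/t)^s$ and $(1+1/t)(1+2eV/t)\le1+12V/t$.

For the lower bound, take $p$ disjoint chains of $s$ gates, where each gate reads $r-1$ system inputs of its own. Apply Theorem 2 independently to each chain, with $\ell=s$, $U=V/2$ and $\epsilon'=4\epsilon/p\le1/8$. This is allowed for every $m$ up to the stated lower bound.

With probability at least $1/2$ over the normal observations, at least $p/2$ chains each hide their fault with probability above $\epsilon'$. Some chain then hides its fault with probability at least $1-e^{-2\epsilon}>\epsilon$. A safe diagnoser cannot report that chain, since replacing it by a healthy chain leaves all the data unchanged. □

For a fan-out-free circuit, that is, a tree of gates with distinct inputs and only the root observed, the bounds match for each topology separately.

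**Corollary 3.** *Consider any fan-out-free Boolean circuit of $n$ two-input gates. If $t\le n/(2C)$, $T\ge t$, $\epsilon\le1/8$ and $2^{-n}\le\delta<1/2$, then*

$$T\epsilon^{-1/t}\,2^{n/(36t)}\ <\ m^*\ \le\ T\epsilon^{-1/t}\,2^{5n/t}.$$

*Moreover, for fixed $\epsilon\le1/8$ and $\delta<1/2$, any $t=t(n)$, and $T=O(t)$:*

- *$m^*=n^{O(1)}$ if and only if $t=\Omega(n/\log n)$;*
- *$m^*\le n(\log n)^{O(1)}$ if and only if $t=\Omega(n/\log\log n)$;*
- *$m^*=O(n)$ if and only if $t=\Omega(n)$.*

*Proof.* Apply Theorem 2 with the $n+1$ inputs as blocks and $U=2$, and use $1+y\ge2^y$ on $[0,1]$. The upper bound follows from (4) with $V=4$ and $q=2$.

For the three equivalences, put $y=n/t$. When $y\ge2C$, the displayed bounds place $m^*/n$ between $2^{y/36}/y$ and $O(2^{5y}/y)$. When $y<2C$, (4) gives $m^*=O(n)$. □

### 5.3 The Exact Exponent

A Boolean subsystem of $s$ gates has at most $sV$ table bits. The next theorem shows that, in the worst case, almost all of them can be used to hide failures.

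**Theorem 3.** *Fix $\epsilon\le1/8$ and $\delta<1/2$, and let $V=2^r$. Let $\hat m$ be the largest value of $m^*$ over single-output Boolean systems with at most $w$ inputs and at most $s$ gates, each of fan-in at most $r$. If $r$, $t/(rV)$, $sV/t$ and $w/(\log t)^2$ all tend to infinity, then, uniformly in $T\ge t$,*

$$\log_2\frac{\hat m}T=(1+o(1))\min\Big\{\frac{sV}t,\ w\Big\}.$$

*Proof.* The upper bound is Theorem 1 with $j=1$ and $M\le\min\{2^{sV},2^{wt}\}$.

For the lower bound, fix $\eta\in(0,1)$ and let

$$k=\Big\lfloor\frac{\min\{sV/t,\,w\}}{1+2\eta}\Big\rfloor,\qquad g=\Big\lceil\frac{\ln(24t)}{\ln(1+\eta)}\Big\rceil .$$

For $N\in\{a,27t\}$, let $U_N$ be the least multiple of $V$ that is at least $(1+\eta)(N+g)/g$. The assumption $t/(rV)\to\infty$ implies $V\ln t=o(t)$. Hence $gU_N=(1+\eta+o(1))N$, and eventually $U_N\le t$. For $N$ draws from $[U_N]^g$, the exceptional probability in Lemma 3 is then at most $t(1+\eta)^{-g}\le1/24$.

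*The circuit.* Let $Q$ be uniform on triples $(x,x',y)\in[U_a]^g\times[U_{27t}]^g\times\{0,1\}^k$. We build one topology that can compute

$$[\Phi_1(x)=y_1]\wedge\dots\wedge[\Phi_k(x)=y_k]\wedge\Phi'(x')$$

for any table parities $\Phi_1,\dots,\Phi_k,\Phi'$.

Encode each coordinate in $[U_N]$ by $r$ *row* bits and a binary *page* number in $[U_N/V]$. A decoder with $O(U_N/V)$ two-input gates computes the indicator of each page, and it is shared by all parities on that coordinate. A table on the coordinate is stored in $U_N/V$ gates, one per page, each reading the row bits.

A table parity is the sum modulo $2$, over all coordinates and pages, of the page indicator times the page gate. A chain computes this sum, with each gate reading the running sum and $\lfloor(r-1)/2\rfloor$ such pairs. Each $\Phi_i$, with its comparison and conjunction, therefore costs

$$(1+O(1/r))\,gU_a/V+O(1)=(1+\eta+o(1))\,t/V$$

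gates. The decoders and $\Phi'$ cost $O(t/V)=o(s)$ gates. The number of inputs is $k+O(g\log t)=k+o(w)$. By the choice of $k$, the circuit eventually has at most $s$ gates and $w$ inputs.

*Separation.* Let $b=t2^k$. With probability at least $23/24$, Lemma 3 provides $\Phi_1,\dots,\Phi_k$ that reproduce $y$ on every positive. Choose them as a function of the positives alone. Each negative passes the $k$ comparisons with probability $2^{-k}$, so with probability at least $23/24$ at most $24t$ negatives survive.

The coordinates $x'$ are independent of everything used so far. With probability at least $23/24$, Lemma 3 provides a $\Phi'$ that equals $1$ on the at most $3t$ positives and $0$ on the survivors. So the circuit separates $(a,b)$, and Lemma 2 gives $\hat m>T2^k/64$. Since $\eta$ was arbitrary, the theorem follows. □

## 6 Related Work

The problem, the safety requirement and the minimal observed subsystems are due to Stern and Juba [2]. They use the topology to delimit subsystems, and we also use the wiring inside them. Ignatiev et al. [8] diagnose several observations jointly, but they are given the system model.

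The case $t=T=1$ is closely related to reliable learning, in which a learner may abstain but may not err [9; 10]. Kivinen [11] showed that monotone conjunctions cannot be learned in this way from polynomially many examples. The optimal abstention rate is governed by the star number [12; 13; 14], and Proposition 2 follows the same arguments. Jiang [14] interpolates between this rate and the PAC rate by allowing errors at a price. We keep false accusations impossible and vary the number of failures instead. Back de Luca and Fountoulakis [15] prove exponential lower bounds for the related task of certifying a circuit from examples.

Definition 3 tests whether a version space [16] is empty. For $t\ge L$, our bound is of the kind given by Occam's razor [17], and the proof of Theorem 1 uses the double-sample idea of Vapnik and Chervonenkis [18]. The earlier results thus describe the two ends of the range of $t$. To our knowledge, the tradeoff between these ends and its optimality for circuits are new.

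Our lower bounds borrow from data structures. The filter blocks form a Bloom filter [4], and table parities are the retrieval structures of [5; 7]. Following an approximate filter by an exact one is the design studied by Li et al. [6]. The relation $t\log_2(m/T)\approx sV$ parallels the space bounds for membership testers of Carter et al. [19]. What we add is the reduction from safe diagnosis and the realization of these structures within a given topology or gate budget.

## 7 Conclusion and Discussion

One abnormal observation does not, in general, permit safe diagnosis from quasi-linearly many normal observations, but repeated failures do. For Boolean subsystems in the range of Corollary 2, the worst-case number of normal observations is $T(p/\epsilon)^{1/t}(1+\Theta(V/t))^s$, up to a constant factor. We end with the limits of these results.

**Running Time.** Testing whether a Boolean subsystem is refuted takes one satisfiability query. If pseudorandom functions exist [20], no polynomial-time safe diagnoser is effective on all Boolean topologies with polynomial $m$ and $T$ and fixed $\epsilon,\delta$. To see this, take a circuit for such a function with a random key stored in its tables, uniform inputs, and a fault that inverts the output. For a truly random function, the data with and without the fault are identically distributed unless an input repeats. An efficient diagnoser that never reports the healthy system therefore reports the faulty one with negligible probability.

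**Remaining Gaps.** We do not claim that Theorem 1 is optimal outside the ranges stated in Section 5. This excludes very small $\delta$, values of $t$ much larger than $sV$, and individual topologies with far more gates than inputs.

**Restricted Components.** The lower bounds use the assumption, shared with [2], that nothing is known about the component tables. A known library of component types could make diagnosis cheaper. Theorem 1 remains valid in that setting, since restricting the assignments can only refute more subsystems.
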